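\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Prob}[1]{\mathrm{Pr}\left[#1\right]}

\begin{document}
\title{Upper Tail Analysis of Perfect Hashing:\\ Static Dictionaries in Linear Time with Nearly Exponential Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A static dictionary on $n$ keys, with linear space and constant worst-case lookup time, can be built in expected linear time. We study how unlikely it can be made that the construction takes longer. The best previous bound that we know of is $\exp(-n^{1-\eps})$ for fixed $\eps>0$, and it requires keys of $O(\log n)$ bits.

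We give a Las Vegas construction on the word RAM that, for every fixed $\eps>0$, runs in linear time except with probability $\exp(-n/(\log\log n)^{1+\eps})$. This holds for every set of one-word keys and every word length $w\ge\log n$, with no idealized hash functions. When $w\ge\log^C n$ for a sufficiently large constant $C$, we obtain the failure probability $e^{-n}$.

Our hash function sends each key along a walk on an expander, and the steps of the walk are chosen by inspecting small samples of the keys. The analysis uses a potential that is quadratic in the occupancy $b$ of a light bucket and grows as $b\log b$ for a heavy one. We also show that inspecting the keys is necessary for this kind of load balancing: for $2\log n+1\le w\le n^{o(1)}$, a constant-time, linear-space hash function drawn independently of the keys overloads its buckets on some input with probability at least $\exp(-n^{1-\Omega(1)})$.
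\end{abstract}

\section{Introduction}
The perfect hashing scheme of Fredman, Koml\'os and Szemer\'edi (FKS)~\cite{FKS} stores $n$ keys in three steps:
\begin{enumerate*}[label=(\roman*)]
\item Hash the keys into $n$ buckets.
\item Start over if the sum of the squared bucket occupancies exceeds a fixed multiple of $n$.
\item Give each bucket a collision-free table of quadratic size.
\end{enumerate*}
The result occupies $O(n)$ words and answers every lookup in constant time. Throughout, a \emph{dictionary} is a static data structure with these two worst-case guarantees. The FKS construction takes linear time in expectation. No deterministic linear-time construction is known.

Bercea and Even~\cite{BE} analyzed the closely related running time of Bucket Sort on independent uniform keys. If a bucket with $b$ keys costs $b^2$, a large linear deviation has probability $e^{-\Theta(\sqrt n\log n)}$. If it costs $b\log b$, the probability drops to $e^{-\Theta(n)}$. They also pointed out that the first cost is the one that occurs in FKS. This raises the question of whether dictionaries admit a guarantee of the second kind. The difficulty is that the keys of a dictionary are arbitrary. The algorithm has to produce balanced buckets by itself, with a function that it can evaluate in constant time.

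\medskip\noindent
\textbf{Rate of the upper tail.} We measure reliability as in~\cite{BE}.\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.}
\begin{definition}
The \emph{rate} of a random variable $Y$ at $t>0$ is $R_Y(t)\triangleq-\ln\Prob{Y\ge\mathbb{E}[Y]+t}$.
\end{definition}
For us, $Y$ is the construction time on a worst-case input, and $t=cn$ for a large constant $c$. Each attempt of FKS takes $\Theta(n)$ time, so $O(1)$ failed attempts already cause such a deviation. By~\cite{BE}, the rate of FKS is therefore $O(\sqrt n\log n)$, even if fully random hash functions are available for free.

\subsection{Our Contributions}
All our algorithms are for the word RAM with word length $w\ge\log n$, described in Sec.~\ref{sec:prelim}. The first two theorems give Las Vegas algorithms: the output is always a correct dictionary, and only the construction time is subject to failure.

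\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, there is an algorithm that, given $n$ distinct $w$-bit keys and a parameter $R\ge0$, builds a dictionary and takes time
\[
O\bigl(n+R\,(\log\log n)^{1+\eps}\bigr)
\]
with probability at least $1-e^{-R}$. In particular, a dictionary can be built in $O(n)$ time with probability at least $1-\exp(-n/(\log\log n)^{1+\eps})$.
\end{theorem}

For long words, the rate becomes linear, as it is for $b\log b$-Bucket Sort on random keys.

\begin{theorem}\label{thm:long}
There are a constant $C$ and an algorithm with the following property. Given $n$ distinct $w$-bit keys with $w\ge\log^C n$, it builds a dictionary, and for every $R\ge0$ it takes time $O(n+R)$ with probability at least $1-e^{-R}$.
\end{theorem}

Buckets with $w^{O(1)}$ keys can be stored deterministically at constant cost per key. The main task is thus to keep most keys out of larger buckets. Given a hash function $h$ and a set $X$, we say that a key of $X$ \emph{overflows} if its bucket contains more than $w^{14}$ keys of $X$. Let $\ov(h,X)$ be the number of overflowing keys.

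\begin{theorem}\label{thm:overflow}
There are constants $\delta,c_0>0$ such that the following holds for all sufficiently large $n$ and $\log n\le w\le n^\delta$. Given an array $X$ of $n$ distinct $w$-bit keys and an integer $m\in[n/w,\,nw]$, a randomized algorithm computes, in worst-case time $O(m\log\log n)$, a function $h$ from $\{0,1\}^w$ to at most $n$ buckets. The function occupies $O(\sqrt n)$ words and is evaluated in $O(1)$ time. For every $\eta\in[w^{-1/2},1]$,
\[
\Prob{\ov(h,X)\ge\eta n}\le e^{-c_0\eta m}.
\]
\end{theorem}

In the proof, the buckets are the vertices of an $8$-regular expander, and all keys start at the same vertex. In each step we select one position of an error-correcting code over eight symbols. Every key then follows the edge named by its own symbol at that position. A fresh sample of the keys tells us which position splits the current buckets most evenly.

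At the probabilities that concern us, many of these samples may be misleading. We absorb their effect with a potential that combines the two cost functions of~\cite{BE}. On light buckets it is quadratic, so the spectral gap makes it decrease. On heavy buckets it grows as $b\log b$. As a result, the damage done by a misleading sample is at most proportional to its relative entropy, which has an exponential tail.

The last theorem shows that no hash family in the usual sense can replace this procedure when $w=n^{o(1)}$.

\begin{theorem}\label{thm:oblivious}
Fix an integer $t\ge1$, let $\gamma=1/(t+1)$, and let $w\ge2\log n+1$. Let $h$ be a random function from $\{0,1\}^w$ to $n$ buckets that is drawn independently of the keys, is stored in $O(n)$ words, and is evaluated by a fixed deterministic procedure that reads at most $t$ of these words. Then there is a set $X$ of $n$ keys such that, with probability at least $2^{-O(wn^{1-\gamma})}$, at least half of $X$ lies in buckets of occupancy $\Omega(n^\gamma)$.
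\end{theorem}

\subsection{Related Work}
Polynomially small failure probabilities for hash tables are classical~\cite{DGMP}. Bast and Hagerup~\cite{BH} obtained bounds of the form $2^{-n^{\Omega(1)}}$ for perfect hashing, and Dietzfelbinger et al.~\cite{DHKP} did so for grouping duplicates. Goodrich et al.~\cite{GHMT} studied subpolynomial failure probabilities for dynamic dictionaries.

The closest result is due to Kuszmaul~\cite{Kus}. His amplified rotated trie stores $\Theta(\log n)$-bit keys and performs each operation in constant time except with probability $n^{-n^{1-\eps}}$. It is dynamic, whereas our results are static. In the static case, Theorem~\ref{thm:main} replaces the loss of $n^\eps$ in the exponent by $(\log\log n)^{1+\eps}$ and removes the restriction on the key length. Kuszmaul also observes that a small enough failure probability yields a non-uniform deterministic solution. In our setting, this happens below $2^{-nw}$, by a union bound over the inputs. For $w=\Theta(\log n)$, our exponent is within a factor $\log^{1+o(1)}n$ of that threshold.

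Deterministic constructions take $O(n\log n)$ time~\cite{HMP} and, by a theorem of Ru\v{z}i\'c~\cite{Ruz}, $O(n(\log\log n)^2)$ time. We use the latter for a small residue of the keys. For recent work on deterministic dynamic dictionaries, see~\cite{Dyn1,Dyn2}.

Several of our ingredients come from earlier work. Miltersen~\cite{Mil} and Hagerup, Miltersen and Pagh~\cite{HMP} separate keys by greedily selecting positions of a constant-time code. Hashing a string to the endpoint of a walk goes back to Z\'emor~\cite{Zem}. Doron et al.~\cite{DMOZ} analyze expander walks driven by a given imperfect source; here the algorithm chooses the source one step at a time. Grossman and Moshkovitz~\cite{GM} amplify success probabilities by testing random choices on samples, with polylogarithmic overhead. Our passage from a sample to the whole input is an Occam's razor argument~\cite{BEHW}.

\subsection{Paper Organization}
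Sec.~\ref{sec:prelim} fixes the model and the tools. Sec.~\ref{sec:red} reduces dictionaries to hash functions with small overflow and shows how to compute with walks. Theorem~\ref{thm:overflow} is proved in Sec.~\ref{sec:tail}, and long words are treated in Sec.~\ref{sec:long}. Sec.~\ref{sec:final} derives Theorems~\ref{thm:main} and~\ref{thm:long}, and Sec.~\ref{sec:disc} discusses the remaining gap. Theorem~\ref{thm:oblivious} is proved in Appendix~\ref{app:ub}.

\section{Preliminaries and Definitions}\label{sec:prelim}
\textbf{Model.} The word RAM performs addition, subtraction, multiplication, integer division, comparisons, shifts and Boolean operations on $w$-bit words in unit time. It can also draw a uniformly random word in unit time. As is customary, the constants depending only on $w$ that the structures cited below require are available. Each key may carry one word of data, which a lookup returns. We write $[k]=\{0,\dots,k-1\}$. We always assume that $n$, and hence $w$, is sufficiently large.

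\medskip\noindent
\textbf{Deterministic Tools.} We use three known results.

\begin{fact}[\cite{PT}]\label{fact:fusion}
For $b\le w^{O(1)}$, a dictionary on $b$ keys can be built deterministically in $O(b)$ time.
\end{fact}

\begin{fact}[\cite{Ruz}]\label{fact:ruzic}
A dictionary on $b\le n$ keys can be built deterministically in $O(b(\log\log n)^2)$ time.
\end{fact}

\begin{fact}[\cite{FW}]\label{fact:sketch}
Given $r$ bit positions in an $O(w)$-bit string, one can compute in $w^{O(1)}$ time a constant-time function whose value has $O(r^4)$ bits, and both determines and is determined by the bits in these positions.
\end{fact}

\noindent
\textbf{The Expander.} Let $V=\mathbb{Z}_q^2$ and $M=|V|$. Let $\pi_0,\dots,\pi_7$ be the eight affine permutations of $V$ that send $(x,y)$ to
\[
(x\pm2y,\,y),\qquad(x\pm(2y+1),\,y),\qquad(x,\,y\pm2x),\qquad(x,\,y\pm(2x+1)).
\]
Define $(Pu)(v)=\frac18\sum_iu(\pi_i^{-1}v)$ for $u\in\mathbb{R}^V$. For every $q$, the symmetric operator $P$ has norm at most $5\sqrt2/8$ on vectors of sum zero~\cite{GG}; see also~\cite[Thm.~8.2]{HLW}. Hence every $u\in\mathbb{R}^V$ satisfies
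\begin{equation}\label{eq:gap}
\|u\|_2^2-\|Pu\|_2^2\ \ge\ \frac7{32}\Bigl(\|u\|_2^2-\frac1M\Bigl(\sum_vu(v)\Bigr)^2\Bigr).
\end{equation}

\noindent
\textbf{The Code.} The next lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
In $w^{O(1)}$ time one can deterministically compute $O(1)$ words that define a map $E:\{0,1\}^w\to[8]^N$, with $N=O(w)$, such that:
\begin{enumerate}[nosep]
\item for $x\ne y$, the strings $E(x)$ and $E(y)$ agree in at most $(1/8+10^{-7})N$ positions;
\item an $O(w)$-bit string that holds the symbols of $E(x)$ in fixed $3$-bit fields can be computed from $x$ in $O(1)$ time.
\end{enumerate}
\end{lemma}

We fix $\delta\in(0,1/20]$ so that this preprocessing takes $O(\sqrt n)$ time whenever $w\le n^\delta$.

\medskip\noindent
\textbf{Divergences.} For nonnegative vectors $\alpha$ and $\beta$ on a common finite set, let
\[
H^2(\alpha,\beta)\triangleq\sum_k\bigl(\sqrt{\alpha_k}-\sqrt{\beta_k}\bigr)^2,\qquad
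\KL(\alpha\|\beta)\triangleq\sum_k\alpha_k\ln(\alpha_k/\beta_k).
\]
The function $H$ is a metric. The standard inequalities that we need are listed in Appendix~\ref{app:ineq}.

\section{Reductions}\label{sec:red}
\subsection{From Dictionaries to Overflow}
\begin{lemma}\label{lem:red}
Let $h$ be a constant-time function into at most $|X|$ buckets that occupies $O(|X|)$ words. In $O(|X|)$ time one can list the overflowing keys of $X$ and build a structure of $O(|X|)$ words that, in constant time, either answers a lookup in $X$ or reduces it to a lookup among the overflowing keys.
\end{lemma}
\begin{proof}
Distribute $X$ among the buckets. Mark the buckets with more than $w^{14}$ keys, and store each of the others by Fact~\ref{fact:fusion}. A lookup for $x$ is passed on exactly when bucket $h(x)$ is marked.
\end{proof}

\subsection{Hash Functions as Walks}
Until the end of Sec.~\ref{sec:tail}, assume $\log n\le w\le n^\delta$. The buckets are the elements of $V$, where $q=\lfloor\sqrt n/w^3\rfloor$. Thus $n/(4w^6)\le M\le n/w^6$. A sequence of positions $j_1,\dots,j_t\in[N]$ defines the \emph{walk function}
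\[
h(x)\triangleq\pi_{E(x)_{j_t}}\circ\dots\circ\pi_{E(x)_{j_1}}(0,0).
\]

\begin{lemma}\label{lem:eval}
If $t=O(\log n)$, then in $O(\sqrt n)$ time and space one can build tables with which $h$ is evaluated in $O(1)$ time. The evaluation also produces $O(1)$ integers of magnitude $O(\sqrt n)$ that determine, and are determined by, the symbols $E(x)_{j_1},\dots,E(x)_{j_t}$.
\end{lemma}
\begin{proof}
Cut the sequence into $O(1)$ blocks of at most $(\log n)/30$ consecutive steps, and fix one block. Masking out all symbols of $E(x)$ that the block does not use leaves one of at most $n^{1/10}$ integers of $O(w)$ bits. The product of their pairwise differences has $O(wn^{1/5})$ bits. Since $\mathrm{lcm}(1,\dots,k)\ge2^{k-1}$, some modulus $p=O(wn^{1/5})$ divides none of the differences. Exhaustive search finds it in $O(w^2n^{2/5})=O(\sqrt n)$ time.

For each masked value, the composition of the permutations in the block is an affine map of $V$, which is described by six elements of $\mathbb{Z}_q$. Store it in a table indexed by the residue modulo $p$. To evaluate $h$, compute one residue per block, look up the maps, and apply them in order. The residues are the integers in the statement.
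\end{proof}

The next lemma lets us examine all $N$ candidates for the next step at once.

\begin{lemma}\label{lem:count}
Suppose we are given $s\le n^2$ keys, possibly with repetitions, and their buckets. In $O(s+Mw^2)$ time one can compute, for all $v\in V$, $i\in[8]$ and $j\in[N]$, the number of given keys $x$ in bucket $v$ with $E(x)_j=i$.
\end{lemma}
\begin{proof}
Group the keys by bucket, and fix $v$ and $i$. For each key, $O(1)$ shifts and Boolean operations give the indicator vector of $\{j:E(x)_j=i\}$.

Add the $b$ vectors of the bucket along a balanced binary tree. Represent a vector of $k$-bit counters by $k$ bit vectors, one for each binary digit. Two such vectors are added in $O(k)$ time by ripple-carry addition, so the total is $\sum_kO(k\lceil b/2^k\rceil)=O(b)$, where $k$ ranges over the levels of the tree. Unpacking the final counters takes $O(w\log s)=O(w^2)$ time.
\end{proof}

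\section{The Upper Tail of the Overflow}\label{sec:tail}
\subsection{The Potential}
A \emph{flow} is a function $f:V\times[8]\to\mathbb{R}_{\ge0}$. We think of $f(v,i)$ as the number of keys that move from $v$ to $\pi_iv$. The occupancies before and after the move are
\[
B_v=\sum_if(v,i)\qquad\text{and}\qquad B'_v=\sum_if(\pi_i^{-1}v,i).
\]
For a \emph{threshold} $\theta>0$, define
\begin{gather*}
\Phi_\theta(B)\triangleq\sum_v\Bigl((B_v+\theta)\ln\Bigl(1+\frac{B_v}{\theta}\Bigr)-B_v\Bigr),\\
\Psi_\theta(B)\triangleq\sum_v\frac{B_v^2}{B_v+\theta},\qquad\qquad
\chi_\theta(f)\triangleq\sum_v\frac{8\sum_if(v,i)^2-B_v^2}{B_v+\theta}.
\end{gather*}
The term of $v$ in the potential $\Phi_\theta$ lies between $0$ and $B_v^2/(2\theta)$. The quantity $\Psi_\theta$ measures the progress that one step can make, and $\chi_\theta$ measures how unevenly $f$ splits the buckets.

It is convenient to add mass $\theta$ to every bucket and to split this mass evenly. With a flow $f$ we therefore associate the vectors
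\[
F(v,i)=f(v,i)+\theta/8,\qquad\alpha(v,i)=(B_v+\theta)/8.
\]
Expanding the square shows that $\chi_\theta(f)=\sum_{v,i}(F(v,i)-\alpha(v,i))^2/\alpha(v,i)$.

\begin{claim}\label{cl:move}
If $f$ has total mass at most $a$, then
\[
\Phi_\theta(B')\le\Phi_\theta(B)+2\chi_\theta(f)-\frac{\Psi_\theta(B)}{40}+\frac{a^2}{\theta M}.
\]
\end{claim}
\begin{proof}
Let $\beta(v,i)=(B'_{\pi_iv}+\theta)/8$. The vectors $F$, $\alpha$ and $\beta$ have equal total mass. The mass of $F$ that leaves $v$ is $B_v+\theta$, and the mass that enters $v$ is $B'_v+\theta$. Therefore
\[
\KL(F\|\alpha)-\KL(F\|\beta)=\sum_v(B'_v+\theta)\ln(B'_v+\theta)-\sum_v(B_v+\theta)\ln(B_v+\theta)=\Phi_\theta(B')-\Phi_\theta(B).
\]
The triangle inequality and Eq.~\ref{eq:div} give $H^2(\alpha,\beta)\le2\KL(F\|\alpha)+2\KL(F\|\beta)$. Eq.~\ref{eq:div} also gives $\KL(F\|\alpha)\le\chi_\theta(f)$. Hence
\[
\Phi_\theta(B')-\Phi_\theta(B)\le2\chi_\theta(f)-\tfrac12H^2(\alpha,\beta).
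\]
Put $u(v)=\sqrt{B_v+\theta}-\sqrt\theta$, and define $u'$ from $B'$ in the same way. A mean squared deviation is smallest about the mean, so
\[
H^2(\alpha,\beta)=\sum_v\frac18\sum_i\bigl(u(\pi_i^{-1}v)-u'(v)\bigr)^2\ge\|u\|_2^2-\|Pu\|_2^2.
\]
Since $u(v)=B_v/(\sqrt{B_v+\theta}+\sqrt\theta)$, we have $\|u\|_2^2\ge\Psi_\theta(B)/4$ and $0\le\sum_vu(v)\le a/(2\sqrt\theta)$. By Eq.~\ref{eq:gap}, $\frac12H^2(\alpha,\beta)\ge\frac7{256}\bigl(\Psi_\theta(B)-a^2/(\theta M)\bigr)$. Finally, $7/256>1/40$.
\end{proof}

\begin{claim}\label{cl:threshold}
If $\theta\le\theta^+$, then $\Phi_\theta(B)\le\Phi_{\theta^+}(B)+\ln(\theta^+/\theta)\,\Psi_\theta(B)$.
\end{claim}
\begin{proof}
For a threshold $\tau$, put $y_v=B_v/\tau$. Using $\ln(1+y)\ge y/(1+y)$, we get
\[
-\tau\,\frac{\partial\Phi_\tau(B)}{\partial\tau}=\tau\sum_v\bigl(y_v-\ln(1+y_v)\bigr)\le\tau\sum_v\frac{y_v^2}{1+y_v}=\Psi_\tau(B).
\]
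Divide by $\tau$, integrate from $\theta$ to $\theta^+$, and use that $\Psi_\tau(B)$ is nonincreasing in $\tau$.
\end{proof}

The following claim allows us to work with an estimate of a flow. Its error term does not depend on how heavy the buckets are.

\begin{claim}\label{cl:stable}
Any two flows satisfy $\chi_\theta(f)\le30\,\chi_\theta(\hat f)+120\,H^2(f,\hat f)$.
\end{claim}
\begin{proof}
We have $F\le8\alpha$ entrywise, and $(F-\alpha)^2/\alpha=(\sqrt F-\sqrt\alpha)^2(1+\sqrt{F/\alpha})^2$. Thus
\[
H^2(F,\alpha)\le\chi_\theta(f)\le15\,H^2(F,\alpha).
\]
The same holds for the vectors $\hat F$ and $\hat\alpha$ associated with $\hat f$. Adding a common nonnegative constant to two numbers does not increase the distance between their square roots. Hence $H(F,\hat F)\le H(f,\hat f)$ and $H(\alpha,\hat\alpha)\le H(B,\hat B)$. The triangle inequality in $\mathbb{R}^8$, applied to each bucket, gives $H(B,\hat B)\le H(f,\hat f)$. It follows that $H(F,\alpha)\le H(\hat F,\hat\alpha)+2H(f,\hat f)$, and so $H^2(F,\alpha)\le2\chi_\theta(\hat f)+8H^2(f,\hat f)$.
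\end{proof}

\subsection{The Algorithm}\label{sec:alg}
\textbf{The working sample.} Let $\sigma\ge1$ be the least power of two that is at least $n/m$. Cut $X$ into blocks of $\sigma$ slots, padding the last block with blanks, and pick one slot from each block independently and uniformly. Put the chosen keys in an array $A$, padded with blanks, whose length $a$ is the least power of two that is at least $n/\sigma$. Then
\begin{equation}\label{eq:a}
\sigma\le2w,\qquad\frac n{2w}\le a<\frac{2n}\sigma\le2\min(m,n).
\end{equation}
To \emph{discard} a key of $A$ is to replace it by a blank. The other keys of $A$ are \emph{alive}.

We maintain a walk function $h$, which initially has no steps, together with its tables from Lemma~\ref{lem:eval}. Let $B_v$ be the number of alive keys with $h(x)=v$. For a position $j$, let $f_j(v,i)$ be the number of those keys that have $E(x)_j=i$.

\medskip\noindent
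\textbf{Phases.} Put $\theta_0=w^{10}$. There is one phase for each power of two $\lambda$ with $2\log w\le\lambda<2\log n$, and the phases run in decreasing order of $\lambda$. Phase $\lambda$ sets $\theta=4^\lambda\theta_0$ and $s=\lceil m/\lambda\rceil$. It then repeats the following \emph{step} until $\theta=\theta_0$.
\begin{enumerate}[nosep]
\item Replace $\theta$ by $\max(\theta_0,\lceil0.995\,\theta\rceil)$.
\item Draw $s$ slots of $A$ independently and uniformly. Let $\hat f_j(v,i)$ be $a/s$ times the number of draws that return an alive key $x$ with $h(x)=v$ and $E(x)_j=i$.
\item For every $j$, compute $\chi_\theta(\hat f_j)$ with each of its $M$ terms rounded down to an integer. Append to the walk a position $j$ with the smallest result, and rebuild the tables.
\end{enumerate}
At the end of the phase, compute $B$ exactly, and discard the keys of every bucket $v$ with $B_v>2^{\lambda/2}\theta_0$. After the last phase, output $h$.

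\medskip\noindent
\textbf{Running time.} Phase $\lambda$ has $O(\lambda)$ steps. The total number $T$ of steps is therefore $O(\log n)$, and it depends only on $n$ and $w$. All thresholds and counts have $O(\log n)$ bits. By Lemmas~\ref{lem:eval} and~\ref{lem:count}, a step takes $O(s+Mw^2+\sqrt n)=O(m/\lambda)$ time. Discarding takes $O(a+M)=O(m)$ time. There are $O(\log\log n)$ phases, so the total is $O(m\log\log n)$.

\subsection{The Effect of One Step}
\begin{lemma}\label{lem:step}
Consider a step of phase $\lambda$ that changes the threshold from $\theta^+$ to $\theta$ and the occupancies from $B$ to $B'$. There is a random variable $Z\ge0$ such that
\[
\Phi_\theta(B')\le\Phi_{\theta^+}(B)-\frac{\Psi_\theta(B)}{100}+O\Bigl(\frac a{w^3}+\frac{a\lambda}m\,Z\Bigr),
\]
and such that, conditioned on everything before the step, $\Prob{Z>z}\le e^{-z}$ for all $z\ge0$.
\end{lemma}
\begin{proof}
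We first show that a good position exists. The sum $\sum_if_j(v,i)^2$ counts the ordered pairs of alive keys in bucket $v$ whose codewords agree at $j$. The keys are distinct, so by Lemma~\ref{lem:code} its average over $j$ is at most $B_v+(1/8+10^{-7})B_v^2$. Hence some position $j^*$ satisfies
\[
\chi_\theta(f_{j^*})\le8M+8\cdot10^{-7}\,\Psi_\theta(B).
\]

Let $\Delta=\max_jH^2(f_j,\hat f_j)$. The selected position $j$ satisfies $\chi_\theta(\hat f_j)\le\chi_\theta(\hat f_{j^*})+M$. Two applications of Claim~\ref{cl:stable} give
\[
\chi_\theta(f_j)\le900\,\chi_\theta(f_{j^*})+O(M+\Delta)\le10^{-3}\,\Psi_\theta(B)+O(M+\Delta).
\]
We have $\ln(\theta^+/\theta)\le1/100$ and $\frac1{100}+\frac2{1000}-\frac1{40}<-\frac1{100}$. Claims~\ref{cl:move} and~\ref{cl:threshold} therefore yield
\begin{equation}\label{eq:step}
\Phi_\theta(B')\le\Phi_{\theta^+}(B)-\frac{\Psi_\theta(B)}{100}+O\Bigl(M+\frac{a^2}{\theta_0M}+\Delta\Bigr).
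\end{equation}
By Eq.~\ref{eq:a} and the choice of $M$, both $M$ and $a^2/(\theta_0M)$ are $O(a/w^4)$.

It remains to bound $\Delta$. For a fixed $j$, a draw has $8M+1$ possible outcomes: a pair $(v,i)$ or a blank. On the pairs, the true distribution is $f_j/a$ and the empirical distribution is $\hat f_j/a$. Define
\[
Z\triangleq\max\bigl(0,\ s\Delta/a-\ln N-(8M+1)\ln(s+1)\bigr).
\]
Eq.~\ref{eq:types} and a union bound over $j$ show that $\Prob{Z>z}\le e^{-z}$. Moreover,
\[
\Delta\le\frac as\bigl(Z+O(Mw)\bigr)\le\frac{a\lambda}m\,Z+O\Bigl(\frac a{w^3}\Bigr),
\]
because $Mw\le m/w^4$ and $\lambda\le2w$. Substituting into Eq.~\ref{eq:step} completes the proof.
\end{proof}

Let $Z_t$ be the variable of step $t$. Its conditional tail bound implies $\mathbb{E}[e^{Z_t/2}\mid\text{past}]\le2$. By Markov's inequality,
\begin{equation}\label{eq:sumZ}
\Prob{Z_1+\dots+Z_T\ge z}\le2^Te^{-z/2}.
\end{equation}

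\subsection{Proof of Theorem~\ref{thm:overflow}}
\begin{lemma}\label{lem:discard}
The algorithm discards $O\bigl(a/w+(a/m)\sum_tZ_t\bigr)$ keys in total. When it ends, every bucket has at most $w^{12}$ alive keys.
\end{lemma}
\begin{proof}
When phase $\lambda$ starts, $B_v\le2^\lambda\theta_0$ for all $v$. For the first phase this holds because $2^\lambda\ge n$, and for later phases it is enforced by the preceding discard. The potential at the start of the phase is therefore at most
\[
\sum_v\frac{B_v^2}{2\cdot4^\lambda\theta_0}\le a2^{-\lambda}\le\frac a{w^2}.
\]
Let $S$ be the sum of the variables $Z_t$ of this phase. Summing Lemma~\ref{lem:step} over its $O(\lambda)$ steps shows that, just before the discard,
\[
\Phi_{\theta_0}(B)=O\bigl(\lambda\,(a/w^2+aS/m)\bigr).
\]
A bucket with $B_v>2^{\lambda/2}\theta_0$ contributes at least $B_v(\frac\lambda2\ln2-1)\ge\lambda B_v/4$ to this potential. Hence the phase discards $O(a/w^2+aS/m)$ keys. There are at most $w$ phases, which gives the first assertion. The last phase has $\lambda<4\log w$, so $2^{\lambda/2}\theta_0\le w^{12}$.
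\end{proof}

The time and space bounds of Theorem~\ref{thm:overflow} are established above. It remains to pass from $A$ to $X$.

For a fixed walk function $g$ with $T$ steps, let $X_g\subseteq X$ be the set of overflowing keys. Call the working sample \emph{faithful} if, for every such $g$ with $|X_g|\ge\eta n$, it initially contains at least $|X_g|/(2\sigma)$ keys of $X_g$. If $\sigma=1$, the sample is always faithful. Otherwise $\sigma<2n/m$. The number of sampled keys of $X_g$ is then a sum of independent indicators with mean $|X_g|/\sigma\ge\eta m/2$. By Eq.~\ref{eq:chernoff}, the sample is unfaithful with probability at most $N^Te^{-\eta m/16}$.

Suppose that the sample is faithful and that the output $h$ has $|X_h|\ge\eta n$. The keys of $X_h$ occupy at most $|X_h|/w^{14}$ buckets. By Lemma~\ref{lem:discard}, at most $|X_h|/w^2\le|X_h|/(4\sigma)$ of them are alive at the end. So at least $|X_h|/(4\sigma)\ge\eta a/8$ keys were discarded. Since $\eta\ge w^{-1/2}$, Lemma~\ref{lem:discard} forces $\sum_tZ_t\ge c_1\eta m$ for an absolute constant $c_1>0$. By Eq.~\ref{eq:sumZ},
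\[
\Prob{\ov(h,X)\ge\eta n}\le N^Te^{-\eta m/16}+2^Te^{-c_1\eta m/2}.
\]
Here $T\ln N=O(\log^2n)$, whereas $\eta m\ge n/w^{3/2}\ge\sqrt n$. The right-hand side is thus at most $e^{-c_0\eta m}$ for a suitable $c_0>0$.\qed

\section{A Linear Rate for Long Words}\label{sec:long}
With long words, we use randomness only to shorten the keys, and a single phase suffices for that. Short keys can then be processed many to a word, without sampling. The \emph{signature} of a key $x$ on a set of code positions is the restriction of $E(x)$ to that set.

\begin{lemma}\label{lem:signature}
Let $X$ be a set of $n$ keys, and let $w\le n^\delta$. In $O(n)$ time one can choose $O(\log n)$ code positions and partition $X$ into classes of equal signature. With probability $1-e^{-\Omega(n)}$, at least half of the keys lie in classes of size at most $w^{10}$.
\end{lemma}
\begin{proof}
Run the first phase of Sec.~\ref{sec:alg} with $m=n$, so that $A$ contains all of $X$. Discard nothing, and perform $\lambda$ further steps with $\theta=\theta_0$. This takes $O(n)$ time. Radix sorting the integers supplied by Lemma~\ref{lem:eval} gives the classes in $O(n)$ more time.

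The initial potential is at most $1$, and the potential is never negative. Summing Lemma~\ref{lem:step} over all steps shows that their values of $\Psi_\theta(B)$ add up to $O(\lambda(n/w^3+\sum_tZ_t))$. One of the last $\lambda$ steps therefore has $\Psi_{\theta_0}(B)=O(n/w^3+\sum_tZ_t)$. By Eq.~\ref{eq:sumZ}, applied to these $O(\log n)$ steps, this is at most $n/4$ with probability $1-e^{-\Omega(n)}$.

A bucket with $B_v>\theta_0$ contributes at least $B_v/2$ to $\Psi_{\theta_0}(B)$. So at that step, at least half of the keys are in buckets of size at most $\theta_0=w^{10}$. Keys with equal signatures share a bucket at every step, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:short}
There is a constant $C$ such that the following holds for $\log^Cn\le w\le n^{\delta/2}$ and $b=\lceil\log^5n\rceil$. A dictionary on at most $n$ distinct $b$-bit keys can be built deterministically in $O(n)$ time. Any $n$ such keys, each tagged with an index, can also be sorted deterministically in $O(n)$ time.
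\end{lemma}
\begin{proof}
We use packed computation, as in~\cite{AH}. Store an array of $O(n)$ records in fields of $\log^{O(1)}n$ bits, including scratch space, so that the number of records and the number of fields per word are powers of two. Packing and unpacking take $O(n)$ time. With shifts and precomputed masks, each of the following operations takes $(n/w)\log^{O(1)}n$ time:
\begin{itemize}[nosep]
\item apply the same Boolean circuit of size $\log^{O(1)}n$ to every record, gate by gate;
\item for a given $k$, pass to every record $i$ a copy of record $i+2^k$, of record $i-2^k$, or of record $i\oplus2^k$.
\end{itemize}
Bitonic sorting uses $O(\log^2n)$ such operations. Sums and broadcasts within consecutive segments of the array use $O(\log n)$. This proves the statement about sorting, for large enough $C$.

For the dictionary, let $n'$ be the number of keys. If $n'\le\sqrt n$, use Fact~\ref{fact:ruzic}. Otherwise run the algorithm of Sec.~\ref{sec:alg} with $n'$ and $b$ in place of $n$ and $w$, with $m=n'$, and with the exact flows $f_j$ in place of their estimates. It is then deterministic, and Lemma~\ref{lem:discard} holds with every $Z_t=0$. Hence $O(n'/b)$ keys are discarded, and each bucket retains at most $b^{12}$ keys. Store the discarded keys by Fact~\ref{fact:ruzic} and each bucket by Fact~\ref{fact:fusion}. A lookup checks both places. Given the walk function, this takes $O(n)$ time.

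To find the walk function, keep one record per key, holding its index, codeword, current bucket and whether it is alive. Encoding a $b$-bit key, applying a map $\pi_i$, and arithmetic on $O(\log n)$-bit integers all have explicit circuits of size $\log^{O(1)}n$. In a step, sort the records by bucket. For each of the $O(b)$ positions $j$, segment sums give $f_j$, a circuit gives the rounded terms of $\chi_\theta(f_j)$, and one more sum gives their total. (Empty buckets contribute zero.) Moving and discarding keys are handled in the same way. The whole run takes $(n/w)\log^{O(1)}n$ time, which is $O(n)$ for large enough $C$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:long}}\label{sec:final}
If $w>n^{\delta/2}$, then Fact~\ref{fact:fusion} proves both theorems. So assume $w\le n^{\delta/2}$, and put $J=\log\log n$. Every $n'\ge n/J^2$ then satisfies $w\le(n')^\delta$. By Fact~\ref{fact:ruzic}, any $n/J^2$ keys can be stored in $O(n)$ time.

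\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps\le1$. If $R\ge nJ^{1-\eps}$, use Fact~\ref{fact:ruzic}. Otherwise set
\[
\eta=J^{-\eps},\qquad\ell=\lceil2/\eps\rceil,\qquad m=\lceil n/J+R/(c_0\eta)\rceil.
\]
Let $X_1=X$. For $i=1,\dots,\ell$, as long as $|X_i|>n/J^2$, apply Theorem~\ref{thm:overflow} to $X_i$ with this value of $m$. Then apply Lemma~\ref{lem:red}, and let $X_{i+1}$ be the set of overflowing keys. The parameters are admissible, since $n/J\le m=O(nJ)$ and $w\ge2^J$. Store the final set by Fact~\ref{fact:ruzic}.

For every outcome, the result occupies $O(\ell n)$ words and answers lookups in $O(\ell)$ time. The levels are built in time $O(\ell(n+mJ))=O(n+RJ^{1+\eps})$. The probability that some level has $|X_{i+1}|\ge\eta|X_i|$ is at most
\[
\ell e^{-c_0\eta m}\le\ell e^{-c_0n/J^{1+\eps}}e^{-R}\le e^{-R}.
\]
If no level does, then the final set has at most $n/J^2$ keys, because $\eta^\ell\le J^{-2}$. Storing it takes $O(n)$ time.
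\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Initially all keys are \emph{unresolved}. While more than $n/J^2$ keys are unresolved, run the following stage. Apply Lemma~\ref{lem:signature} to the unresolved keys, with fresh randomness, until at least half of them lie in classes of size at most $w^{10}$. Keep the positions of the successful attempt, and declare the keys in these small classes resolved.

There are $O(\log J)$ stages, and the successful attempts take $O(n)$ time in total. Suppose a stage has $n'$ keys and $G$ failed attempts. Conditioned on the earlier stages, $\Prob{G\ge k}\le e^{-ckn'}$ for a constant $c>0$, so $\mathbb{E}[e^{cGn'/2}]\le2$. Let $W$ be the sum of $Gn'$ over the stages. Then $\mathbb{E}[e^{cW/2}]\le2^{O(\log J)}\le n$. Hence $W=O(R+\log n)$ with probability at least $1-e^{-R}$. The failed attempts take $O(W)$ time.

The rest of the construction is deterministic and takes $O(n)$ time. Consider signatures on all $O(\log n\log J)$ kept positions. By Fact~\ref{fact:sketch}, such a signature can be compressed injectively to $\lceil\log^5n\rceil$ bits in constant time. Two keys with the same signature belong to the same class in every stage in which either takes part. Thus a resolved key shares its signature with at most $w^{10}$ keys.

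Using Lemma~\ref{lem:short}, sort the resolved keys by compressed signature, and build a dictionary on the distinct values. Each value points to its keys, which are stored by Fact~\ref{fact:fusion}. Store the unresolved keys by Fact~\ref{fact:ruzic}. A lookup consults both structures and takes constant time.
\end{proof}

\section{Discussion: Comparison to Bucket Sort}\label{sec:disc}
In Bucket Sort on random keys, every key chooses its bucket independently. A linear rate is then a matter of treating heavy buckets efficiently~\cite{BE}. For arbitrary keys, Theorem~\ref{thm:oblivious} shows that a constant-time hash function drawn in advance cannot supply comparable randomness: on some inputs, only $n^{1-\Omega(1)}$ of its words need to go wrong. In our construction the hash function is specified by just $O(\log n)$ code positions. Its reliability comes from the samples that select them.

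We have not obtained a linear rate for all word lengths, and in particular not for $w=\Theta(\log n)$. The loss in Theorem~\ref{thm:main} has two sources. The time is divided among up to $\log\log n$ phases, each of which can cause overflow. In addition, a constant number of levels must shrink the input enough for Fact~\ref{fact:ruzic} to finish in linear time, which costs the factor $(\log\log n)^\eps$. We do not know whether either loss is necessary.

\appendix
\section{An Upper Bound for Oblivious Hashing}\label{app:ub}
\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
We use cell sampling, a method that goes back to Siegel~\cite{Sie}. Call the memory cells and the buckets \emph{items}, and let $S=\Theta(n)$ be their number. Fix the memory contents. A key \emph{touches} the cells read when it is hashed, as well as its bucket. It thus touches at most $t+1$ items.

Let $k=\lceil Sn^{-\gamma}\rceil$. A uniformly random set of $k$ items contains all items touched by a given key with probability at least $((k-t)/S)^{t+1}\ge1/(2n)$. There are at least $2n^2$ keys. Hence some set $I$ of $k$ items contains all items touched by at least $n$ keys. Fix one such set for each memory content, and let $X_h$ consist of the $n$ smallest of these keys.

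The set $X_h$ is determined by $I$ and the contents of the cells in $I$: one simulates the evaluation on every key and stops when it leaves $I$. So $X_h$ takes at most $2^{O(kw)}$ values, and some value $X$ has probability at least $2^{-O(wn^{1-\gamma})}$. When $X_h=X$, all keys of $X$ fall into at most $k$ buckets. At least half of them then lie in buckets of occupancy at least $n/(2k)=\Omega(n^\gamma)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Constant-time codes based on multiplication are due to Miltersen~\cite{Mil}. We use a standard concatenation to make the constants computable in $w^{O(1)}$ time, and we claim no novelty for it. (To our recollection, Belazzougui has given a similar construction.)

\begin{proof}
Let $\zeta=10^{-7}$, $\ell=\lceil\log w\rceil$, $k=\lceil w/\ell\rceil$ and $N_1=\lceil2k/\zeta\rceil$. For large $w$ we have $N_1\le2^\ell$. Choose a prime $p\in(2^\ell,2^{\ell+1})$ and a primitive root $\omega$ modulo $p$. Let $g(z)=\prod_{i=1}^{N_1-k}(z-\omega^i)$, with its coefficients reduced to $[p]$.

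\emph{The outer code.} Write $x$ in base $2^\ell$. For $r\in[10]$, let $x_r(z)$ be the polynomial whose coefficients are the digits in places $r,r+10,r+20,\dots$. Its degree is less than $k$. The integer polynomial $x_r(z)g(z)$ has degree less than $N_1$ and coefficients in $[2^{3\ell}]$. For $j\in[N_1]$, let $u_j(x)\in[2^{3\ell}]^{10}$ list the coefficients of $z^j$ in these ten products.

If $x\ne y$, then some $(x_r-y_r)g$ is nonzero modulo $p$. It vanishes at $N_1-k$ consecutive powers of $\omega$ and has degree less than $p-1$. By the Vandermonde determinant, it has more than $N_1-k$ nonzero coefficients. So $u_j(x)=u_j(y)$ for at most a $\zeta/2$ fraction of the indices $j$.

\emph{The inner code.} For independent uniform $c,c_0,\dots,c_9\in[2^{6\ell}]$, consider the map
\[
u\longmapsto\Bigl\lfloor2^{-3\ell}\Bigl(\bigl(c+\textstyle\sum_rc_ru^{(r)}\bigr)\bmod2^{6\ell}\Bigr)\Bigr\rfloor,
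\]
where $u^{(0)},\dots,u^{(9)}$ are the coordinates of $u$. It sends any two distinct vectors to independent uniform elements of $[2^{3\ell}]$~\cite{Die}. Read its value as $\ell$ symbols from $[8]$, and concatenate $K$ independent copies. By Hoeffding's inequality, the images of two distinct vectors agree in more than a $1/8+\zeta/2$ fraction of the symbols with probability at most $e^{-\zeta^2K\ell/2}$. There are fewer than $2^{60\ell}$ pairs. For a large enough constant $K$, some choice of coefficients therefore works for all pairs, and exhaustive search finds it in $2^{O(\ell)}=w^{O(1)}$ time.

Let $E(x)$ be the concatenation of the inner encodings of the vectors $u_j(x)$. It has $N=N_1K\ell=O(w)$ symbols, and distinct codewords agree in at most a $1/8+\zeta$ fraction of them.

\emph{Evaluation.} Represent a polynomial by its value at $2^{10\ell}$. Each $x_r$ is obtained from $x$ by a shift and a mask. Each copy of the inner map is applied to all indices $j$ at once by computing $c\sum_{j\in[N_1]}z^j+\sum_rc_rx_r(z)g(z)$ at $z=2^{10\ell}$. The coefficients of this polynomial are less than $11\cdot2^{9\ell}\le2^{10\ell}$, so no field overflows. The symbols are bits $3\ell,\dots,6\ell-1$ of the fields. In total, this is $O(1)$ operations on $O(w)$-bit integers.
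\end{proof}

\section{Standard Inequalities}\label{app:ineq}
If $\alpha$ and $\beta$ have equal total mass and $\beta$ is positive, then
\begin{equation}\label{eq:div}
H^2(\alpha,\beta)\le\KL(\alpha\|\beta)\le\sum_k\frac{(\alpha_k-\beta_k)^2}{\beta_k}.
\end{equation}
Both inequalities follow from $\ln y\le y-1$, applied to $\sqrt{\beta_k/\alpha_k}$ and to $\alpha_k/\beta_k$, respectively.

Let $\hat\mu$ be the empirical distribution of $s$ independent draws from a distribution $\mu$ on $K$ outcomes. Then
\begin{equation}\label{eq:types}
\Prob{s\,H^2(\hat\mu,\mu)>z}\le(s+1)^Ke^{-z}.
\end{equation}
Indeed, $\hat\mu$ takes at most $(s+1)^K$ values, and a value $\nu$ has probability at most $e^{-s\KL(\nu\|\mu)}$~\cite[Ch.~11]{CT}. Now apply Eq.~\ref{eq:div} on the support of $\mu$.

Finally, a sum $Y$ of independent indicator variables satisfies the Chernoff bound
\begin{equation}\label{eq:chernoff}
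\Prob{Y<\mathbb{E}[Y]/2}\le e^{-\mathbb{E}[Y]/8}.
\end{equation}

\renewcommand{\refname}{Additional Reference}
\end{document}
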